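# Constant-Round Protocols for Electric Vehicle Charging with Polynomially Bounded Data

Claude

*Autonomous unpublished manuscript*

***Abstract*—A utility wants $N$ electric vehicles (EVs) to fill the valleys of a demand profile over $T$ time slots. Known protocols with messages of length about $T$ have round bounds that are polynomial in $T$ or in the inverse accuracy. We give a randomized protocol that needs only constantly many rounds when $N$ and the integer data are bounded by a polynomial in $T$. In each round the utility broadcasts a price profile, and the replies are merged along a tree. If each EV has one charging window with a constant rate limit, then messages of $O(T^{1+\delta})$ bits suffice, for any fixed $\delta>0$. The utility learns the optimal load exactly, and the EVs' responses to the last price realize it within any prescribed inverse-polynomial error. A single round requires $\Omega(T^3)$ bits, and any number of rounds requires $\Omega(T)$ bits in total. For rate limits with a bounded number of constant pieces, $O(T^{2+\delta})$ bits suffice, and no constant-round protocol has an exponent below 2. With larger messages, the protocol extends to arbitrary submodular constraints.**

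***Index Terms*—Electric vehicle charging; round complexity; proximal methods; sparsification.**

## NOTATION

| Symbol | Meaning |
|---|---|
| $t,\ n$ | slot $t\in\mathcal T=\{1,\dots,T\}$, with $T\ge2$; EV $n\in\{1,\dots,N\}$ |
| $D$ | base demand profile |
| $\overline r_n,\ R_n,\ \mathcal F_n$ | rate limit, energy request and feasible set of EV $n$ |
| $\alpha_n,\ W$ | $\alpha_n=\max_t\overline r_n(t)$ and $W=\sum_n\alpha_n$ |
| $r_n(p),\ R(p)$ | response of EV $n$, and of the fleet, to the price profile $p$ |
| $R^*$ | optimal aggregated charging profile |
| $a(S)$ | $\sum_{j\in S}a(j)$ |
| $s^+,\ [s]_0^c$ | $\max\{s,0\}$ and $\min\{s^+,c\}$ |
| $\lVert\cdot\rVert,\ \log$ | Euclidean norm and binary logarithm |

## I. INTRODUCTION

Coordinated EV charging can flatten the load on a grid, but the data needed for coordination are scattered over a large fleet. Gan, Topcu and Low [1], building on [2], showed that a negotiation resolves this difficulty. The utility announces prices, each EV solves a small local problem, and the utility revises the prices using the sum of the replies. They proved that this process converges to an optimal load for any fleet.

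Every round involves the whole fleet, so the number of rounds is a central cost. It can be made trivially small with long messages: one can forward all $N$ descriptions, or sort single-window EVs into $O(T^3)$ types, and then run a centralized algorithm such as [3]. The question is how many rounds are needed when a message is not much longer than a price profile.

Earlier answers are of three kinds.

- **First-order protocols** [1], [4], [5] use short messages. Their known rates give a number of rounds polynomial in the inverse accuracy. The linear rates for decomposable submodular minimization [6] have factors polynomial in the problem size.
- **High-accuracy methods** need polynomially many rounds in $T$. Cutting planes [7] use about $T$ gradient evaluations, and streaming linear programming [8] uses a number of passes proportional to the dimension. For the related problem of exact bipartite matching on $T$ vertices, [9] uses $T^{3/4+o(1)}$ passes in near-linear space.
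- **Sparsification** [10], [11] replaces a sum of submodular functions by a weighted sample. The sample size is polynomial in the inverse accuracy.

To our knowledge, no earlier protocol with messages of size close to $T$ finds the optimal load in a subpolynomial number of rounds.

This paper makes four contributions, all for integer data and for replies merged along a tree. First, for single-window fleets and any integer $L\ge1$, we give a randomized protocol that reaches error $\epsilon W$ in $O(L4^L)$ rounds, with messages of $T(T/\epsilon)^{O(1/L)}$ bits up to logarithmic factors. The fleet size enters only through those factors. For polynomially bounded data, this yields the exact optimal load in constantly many rounds with $O(T^{1+\delta})$ bits. Second, we treat the arbitrary rate limits of [1]. With $K$ constant pieces per EV, the corresponding bound is $O(KT^{2+\delta})$. Third, we show that both exponents of $T$ are optimal for constant rounds and bounded $K$, and that one round is far weaker. Finally, we extend the protocol to general submodular constraints.

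Two ideas drive the proof. A small weighted subfleet predicts, with small relative error, how the whole fleet reacts to every change of the current price. A recursion then turns such coarse predictions into high accuracy, although the dual function is far from uniformly convex.

Several ingredients have precedents. An exact gradient is combined with a sampled model in [12], for strongly convex problems. Bregman divergences are sparsified in [13], under growth conditions that rate limits violate. Submodular sums are minimized through coarse residual models in [14]. Our subproblems are proximal steps [15], and their nesting resembles a multigrid W-cycle. Setting aside a core and halving the rest follows [16], and the merging scheme is standard [17]. The pairwise bound in Section VI adapts one for set functions [14], [18]. We believe that the recursion of Section IV-A and the subfleet of size nearly linear in $T$ are new.

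Section II defines the problem and the communication model. Section III reduces the problem to an equation for the price. Section IV gives the protocol and its analysis. Section V proves lower bounds, and Section VI treats submodular constraints.

## II. PROBLEM FORMULATION

The utility knows $D\in\mathbb Z^T$. EV $n$ knows a nonzero rate limit $\overline r_n\in\mathbb Z_{\ge0}^T$ and an integer request $0\le R_n\le\overline r_n(\mathcal T)$. Its feasible set is

$$\mathcal F_n=\{r\in\mathbb R^T:\ 0\le r\le\overline r_n,\ r(\mathcal T)=R_n\}.$$

Note that $N\le W$. Let $R^*$ be the unique minimizer of $\|D+R\|$ over $R\in\mathcal F_1+\dots+\mathcal F_N$. By [1, Theorem 2], it also minimizes $\sum_tU(D(t)+R(t))$ for every strictly convex $U$.

*Definition 1:* A fleet is *single-window* if each $\overline r_n$ equals $\alpha_n$ on an interval of slots and vanishes elsewhere. It has *$K$ pieces* if each $\overline r_n$ is a sum of at most $K$ such profiles with disjoint windows. Every fleet has $T$ pieces.

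*Definition 2:* The EVs are the nodes of a tree rooted at the utility. A *round* has two phases.

1) The utility broadcasts a message, computed from $D$ and from what it has sent and received so far.
2) Each EV sends one message to its parent. It computes this message from its own data, the broadcasts so far, and its children's messages in this round.

All parties may use fresh random bits. A *protocol* must work on every tree. We count only rounds and message lengths.

*Remark 1:* Adding up profiles on their way to the utility is the simplest instance of the second phase. On a path, a round is one pass of a streaming algorithm over the fleet.

Given a price profile $p$, EV $n$ responds with

$$r_n(p)=\operatorname*{argmin}_{r\in\mathcal F_n}\ \langle p,r\rangle+\frac{\|r\|^2}{2\alpha_n}. \tag{1}$$

This is the local problem of [1, Eq. (8)], with step size $\alpha_n$ and previous profile zero. Responses are always feasible. We seek a price for which $R(p)=\sum_nr_n(p)$ is close to $R^*$.

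Fix an accuracy $\epsilon\in(0,1/3]$ and an integer $L\ge1$. The notation $\tilde O$ hides factors polynomial in $L$ and in $\log(TW(1+\|D\|)/\epsilon)$.

## III. OPTIMAL PRICE PROFILE

Define

$$\psi_n(p)=\max_{r\in\mathcal F_n}\Big\{-\langle p,r\rangle-\frac{\|r\|^2}{2\alpha_n}\Big\},\qquad \Psi=\frac1W\sum_n\psi_n .$$

The function $\psi_n$ is convex with gradient $-r_n(p)$, and $r_n(p)$ is the projection of $-\alpha_np$ onto $\mathcal F_n$. Hence $\nabla\Psi(p)=-R(p)/W$ is 1-Lipschitz and has norm at most $\sqrt T$.

For $\ell>0$ and a target $z\in\mathbb R^T$, define the *residual*

$$e_\ell(p;z)=\|p+\ell\nabla\Psi(p)-z\|.$$

It vanishes exactly at the minimizer of $\Psi(p)+\|p-z\|^2/(2\ell)$.

*Property 1:* Let $e_\ell(p^*;z)=0$, let $b\ge1$, and put $z^*=p^*+(z-p^*)/b$. Then for every $p$,

$$e_{\ell/b}(p;z^*)\le e_\ell(p;z)\le b\,e_{\ell/b}(p;z^*), \tag{2}$$

and $\ell\|\nabla\Psi(p)-\nabla\Psi(p^*)\|\le e_\ell(p;z)$.

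*Proof:* Put $x=p-p^*$ and $y=\nabla\Psi(p)-\nabla\Psi(p^*)$. Convexity gives $\langle x,y\rangle\ge0$. Since $z^*=p^*+(\ell/b)\nabla\Psi(p^*)$, the three terms of (2) are $\|x+\ell y/b\|$, $\|x+\ell y\|$ and $\|bx+\ell y\|$. Expanding the squares proves all claims. ∎

*Property 2:* For every $\gamma>0$ and every $p$,

$$\|R(p)-R^*\|\le W\Big(\sqrt{T/\gamma}+\frac{e_\gamma(p;\gamma D/W)}{\gamma}\Big).$$

*Proof:* Let $p^*$ have zero residual, so that $p^*=\gamma(D+R(p^*))/W$. By (1), the profiles $r_n(p^*)$ satisfy the first-order conditions for minimizing

$$\frac{\gamma}{2W}\Big\|D+\sum_nr_n\Big\|^2+\sum_n\frac{\|r_n\|^2}{2\alpha_n}$$

over feasible profiles. The second term always lies in $[0,TW/2]$. Since $R^*$ is a projection onto a convex set,

$$\|R(p^*)-R^*\|^2\le\|D+R(p^*)\|^2-\|D+R^*\|^2\le TW^2/\gamma .$$

The last claim of Property 1 bounds $\|R(p)-R(p^*)\|$. ∎

*Property 3:* Each $R^*(t)$ is a fraction with denominator at most $T$.

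*Proof:* Let $S$ be a sublevel set of $D+R^*$. In an optimal schedule, EV $n$ places $\min\{R_n,\overline r_n(S)\}$ in $S$. Otherwise it could move energy to a slot with strictly smaller load. So $D+R^*$ has an integer sum on each sublevel set, and hence on each level set. ∎

## IV. DECENTRALIZED ALGORITHMS

By Property 2, it suffices to make $e_\gamma$ small for a large $\gamma$. The difficulty is that a small error in the price can be amplified $\gamma$-fold in the residual. We therefore never use a predicted price as the next iterate. We use it to estimate the target $z^*$ of Property 1, which defines an easier equation with the same solution.

Fix the parameters

$$b=\max\{8,\lceil(2\sqrt T/\epsilon)^{1/L}\rceil\},\qquad \ell_i=b^{\,i-2}\ \ (0\le i\le 2L+2),\qquad\gamma=b^{2L},$$

$$\eta=(40b^2)^{-2},\qquad \Lambda=T(4b)^{3L+2},\qquad \tau=\eta/(\gamma\Lambda^2).$$

### A. The Price Recursion

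At a price $p$, define the Bregman divergences

$$B_n(x)=\psi_n(p+x)-\psi_n(p)+\langle r_n(p),x\rangle,\qquad B=\frac1W\sum_nB_n .$$

They are convex and nonnegative, and they vanish at $0$.

*Definition 3:* A *model* at $p$ is a convex function $\hat B:\mathbb R^T\to[0,\infty)$ with $\hat B(0)=0$ such that, whenever $\|x\|\le\Lambda$,

$$B((1-\eta)x)\le\hat B(x)+\tau,\qquad \hat B((1-\eta)x)\le B(x)+\tau. \tag{3}$$

A *survey* at $p$ is a round that returns a function $\hat B$ and a vector $g$ with $\|g-\nabla\Psi(p)\|\le\tau$. It *succeeds* if $\hat B$ is a model.

Surveys are implemented in Section IV-B. Below, *rounding* a price means moving it by at most $\tau$ to a fixed grid.

**Procedure Refine$(i,p,z)$:**

1) Run a survey at $p$ to obtain $g$ and $\hat B$.
2) If $i=0$, return $z-\ell_0g$, rounded.
3) Compute
$$\hat p=p+\operatorname*{argmin}_x\Big\{\hat B(x)+\frac{\|x-(z-p-\ell_ig)\|^2}{2\ell_i}\Big\},\qquad z'=\hat p+\frac{z-\hat p}{b}.$$
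4) Set $p'=\mathrm{Refine}(i-1,p,z')$, and return $\mathrm{Refine}(i-1,p',z')$.

**Algorithm P:**

1) Use one round to compute $N$ and $W$. Include the parameters in later broadcasts.
2) Set $z=\gamma D/W$, and let $p$ be $z$ rounded.
3) Repeat $L$ times: $p\leftarrow\mathrm{Refine}(2L+2,p,z)$.
4) Run a last survey at $p$. Each EV adopts $r_n(p)$.

*Lemma 1:* Let $\hat B$ be a model, $0<\ell\le\gamma$, $1/\Lambda\le\rho\le\Lambda$ and $\|v\|\le\rho$. Let $x^*$ and $\hat x$ minimize, respectively,

$$G(x)=B(x)+\frac{\|x-v\|^2}{2\ell},\qquad \hat G(x)=\hat B(x)+\frac{\|x-v\|^2}{2\ell}.$$

Then $\|\hat x-x^*\|\le4\sqrt\eta\,\rho$.

*Proof:* Both minimizers are 1-Lipschitz functions of $v$ that vanish at $v=0$. So both have norm at most $\rho$.

For $\|x\|\le\rho$, replacing $x$ by $(1-\eta)x$ increases the quadratic term by at most $\eta\rho^2/\ell$. Also $\tau\le\eta\rho^2/\ell$. Hence (3) gives

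$$G((1-\eta)\hat x)\le\hat G(\hat x)+\frac{2\eta\rho^2}{\ell}\le\hat G((1-\eta)x^*)+\frac{2\eta\rho^2}{\ell}\le G(x^*)+\frac{4\eta\rho^2}{\ell}.$$

Since $G$ is $(1/\ell)$-strongly convex, $\|(1-\eta)\hat x-x^*\|^2\le8\eta\rho^2$. Finally, $\sqrt{8\eta}+\eta\le4\sqrt\eta$. ∎

*Lemma 2:* Suppose that all surveys succeed. Let $(2b)^i/\Lambda\le\rho\le\Lambda/2^i$ and $e_{\ell_i}(p;z)\le\rho$. Then the output $p''$ of $\mathrm{Refine}(i,p,z)$ satisfies $e_{\ell_i}(p'';z)\le\rho/(4b)$.

*Proof:* We use induction on $i$. Both $\tau$ and $\ell_i\tau$ are at most $\eta\rho$.

For $i=0$, put $q=z-\ell_0\nabla\Psi(p)$. Then $\|q-p\|\le\rho$, so

$$e_{\ell_0}(q;z)=\ell_0\|\nabla\Psi(q)-\nabla\Psi(p)\|\le\rho/b^2.$$

The output is within $2\eta\rho$ of $q$, and $e_{\ell_0}$ is 2-Lipschitz in the price. Its residual is thus at most $(b^{-2}+4\eta)\rho\le\rho/(4b)$.

For $i\ge1$, write $\ell=\ell_i$, and take $p^*$ and $z^*$ as in Property 1. Apply Lemma 1 with $v=z-p-\ell\nabla\Psi(p)$. The first-order condition for $G$ shows that $p+x^*=p^*$. Step 3 uses a vector within $\eta\rho$ of $v$. Therefore

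$$\|z'-z^*\|\le\|\hat p-p^*\|\le5\sqrt\eta\,\rho=\frac{\rho}{8b^2}. \tag{4}$$

By (4) and the left inequality of (2), $e_{\ell/b}(p;z')\le2\rho$. The induction hypothesis applies to the first recursive call with the bound $2\rho$, and to the second with the bound $\rho/(2b)$. It gives $e_{\ell/b}(p'';z')\le\rho/(8b^2)$. By (4) and the right inequality of (2),

$$e_\ell(p'';z)\le b\Big(\frac{\rho}{8b^2}+\frac{\rho}{8b^2}\Big)=\frac{\rho}{4b}.\qquad∎$$

### B. Surveying the Fleet in One Round

We first express every $B_n$ in terms of a small common stock of functions. For $\sigma,c\ge0$, let

$$H(v;\sigma,c)=\max_{0\le\xi\le c}\{\xi(v-\sigma)-\xi^2/2\},\qquad\text{so that}\quad H'(v;\sigma,c)=[v-\sigma]_0^c .$$

Fix $p$ and $n$, and put $\beta_t=\overline r_n(t)/\alpha_n\le1$. Dualizing the energy constraint gives

$$\psi_n(p)=\min_y\Big\{\alpha_n\sum_tH(y-p(t);0,\beta_t)-R_ny\Big\}.$$

Choose a minimizer $y_n$ by a fixed rule. Put $s_t=y_n-p(t)$ and $\xi_t=[s_t]_0^{\beta_t}$, so that $r_n(p)=\alpha_n\xi$. Comparing derivatives in $v$ shows that

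$$H(s_t+v;0,\beta_t)-H(s_t;0,\beta_t)-\xi_tv=H(v;(-s_t)^+,\beta_t-\xi_t)+H(-v;(s_t-\beta_t)^+,\xi_t).$$

Since $\alpha_n\sum_t\xi_t=R_n$, it follows that

$$B_n(x)=\alpha_n\min_u\sum_t\Big\{H\big(u-x(t);(-s_t)^+,\beta_t-\xi_t\big)+H\big(x(t)-u;(s_t-\beta_t)^+,\xi_t\big)\Big\}. \tag{5}$$

The first term describes an increase of the rate in slot $t$, and the second a decrease.

Put $\kappa=1-\eta/2$ and $\zeta=\tau/(4T\Lambda)$. Let $\mathcal G$ consist of the numbers $\zeta\kappa^{-k}$, $k\ge0$, up to the first one exceeding $2\Lambda$. Then $|\mathcal G|=\tilde O(1/\eta)$.

In (5), discard each term with $c<\zeta$ or $\sigma>2\Lambda$. In every other term, round $\sigma$ up and $c$ down to $\mathcal G$. The result is an *item* $j=(t_j,\pm_j,\sigma_j,c_j)$, where the sign is $+$ for an increase and $-$ for a decrease. Let $X_n$ be the set of items of EV $n$.

For a set $X$ of items, write $X^+$ and $X^-$ for its two parts. For a nonnegative function $a$ on items, define

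$$J_X(x)=\min_u\sum_{j\in X}H\big(\pm_j(u-x(t_j));\sigma_j,c_j\big),\qquad \varphi(X;a)=\min\{a(X^+),a(X^-)\}.$$

*Lemma 3:* Suppose that weights $w_n\ge0$ satisfy

$$\Big|\sum_n(w_n-\alpha_n)\varphi(X_n;a)\Big|\le\frac\eta2\sum_n\alpha_n\varphi(X_n;a)\quad\text{for all }a\ge0. \tag{6}$$

Then $\hat B=W^{-1}\sum_nw_nJ_{X_n}$ is a model.

*Proof:* Each $J_X$ is convex and nonnegative, and vanishes at $0$. Fix $x$ and put $a_u(j)=H'(\pm_j(u-x(t_j));\sigma_j,c_j)$. This function does not depend on $X$. The sum defining $J_X(x)$, evaluated at $u_0$, equals

$$\int_{-\infty}^{u_0}a_u(X^+)\,du+\int_{u_0}^\infty a_u(X^-)\,du .$$

The first integrand is continuous, nondecreasing, and zero for $u\le\min_tx(t)$. The second is continuous, nonincreasing, and zero for $u\ge\max_tx(t)$. So the minimum is attained at a crossing point between these two values, and

$$J_X(x)=\int\varphi(X;a_u)\,du.$$

Put $\tilde B=W^{-1}\sum_n\alpha_nJ_{X_n}$. Integrating (6) gives $\kappa\tilde B\le\hat B\le(1+\eta/2)\tilde B$.

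Rounding and discarding only decrease the terms of (5), so $\tilde B\le B$. For the other direction, let $|v|\le2\Lambda$.

- If a term is kept and $\xi$ attains $H(\kappa v;\sigma,c)$, then $\kappa\xi$ is admissible in the rounded term. The rounded $\sigma$ is at most $\sigma/\kappa+\zeta$. So the rounded term at $v$ is at least $H(\kappa v;\sigma,c)-\zeta$.
- If a term is discarded, then $H(\kappa v;\sigma,c)\le2\Lambda\zeta$.

Let $\|x\|\le\Lambda$. At the crossing point $u$ we have $|u-x(t)|\le2\Lambda$ for all $t$. Using $\kappa u$ in (5) and summing over the $2T$ terms gives $B(\kappa x)\le\tilde B(x)+\tau$. By convexity and $1-\eta\le\kappa^2$,

$$B((1-\eta)x)\le\kappa B(\kappa x)\le\hat B(x)+\tau,$$

$$\hat B((1-\eta)x)\le(1-\eta)(1+\eta/2)B(x)\le B(x).\qquad∎$$

It remains to achieve (6) with few nonzero weights. The following structure controls how many are needed.

*Definition 4:* A *chain* consists of an item called its *anchor*, an ordered list of *partner* items of the opposite sign, and a family of item sets called its *members*. Each member must contain the anchor and meet the partner list in a prefix.

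A collection of chains *covers* $X$ if, for every $j\in X^+$ and $j'\in X^-$, the set $X$ is a member of a chain that has one of $j,j'$ as its anchor and the other as a partner.

*Lemma 4:* Given $p$, there are $Q$ chains that cover every possible set $X_n$, where $Q=\tilde O(T^2/\eta^4)$ in general and $Q=\tilde O(T/\eta)$ for single-window EVs.

*Proof:* In general there are at most $2T|\mathcal G|^2$ items. Use one chain for each pair of items of opposite signs. Its members are the sets containing both.

For single-window EVs, $\beta_t=1$ inside the window, and all terms outside it are discarded. For a fixed slot and sign, both $\sigma$ and $c$ are monotone functions of $y_n$, and these functions are the same for all EVs. So only $V=O(T|\mathcal G|)$ items can occur. Moreover, each item $j$ has an interval $Y_j\subseteq\mathbb R$ such that

$$j\in X_n\iff t_j\text{ lies in the window of EV }n\text{ and }y_n\in Y_j. \tag{7}$$

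The endpoints of these intervals cut $\mathbb R$ into $O(V)$ cells. Build a balanced binary tree over the cells, and identify each node with the union of its cells. Write each $Y_j$ as a disjoint union of $O(\log V)$ nodes.

For each item $j$ and each of its nodes $\nu$, form two chains with anchor $j$.

- The members of both are the sets arising from a window containing $t_j$ and a multiplier in $\nu$.
- The partners in the first chain are the items $j'$ of opposite sign with $Y_{j'}\supseteq\nu$ and $t_{j'}\ge t_j$, in increasing order of $t_{j'}$.
- The partners in the second are defined likewise with $t_{j'}\le t_j$, in decreasing order.

By (7), a member contains a partner exactly when its window reaches that partner's slot. So it meets each list in a prefix.

Now let $j,j'\in X_n$ have opposite signs. Their nodes containing $y_n$ are nested, say $\nu\subseteq\nu'$. Then $j'$ is a partner in a chain of $(j,\nu)$, and $X_n$ is a member of that chain. There are $O(V\log V)$ chains in all. ∎

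A *record* is the description of an EV together with a weight. Any node can recompute the item set of a record from $p$. Given $Q$ covering chains and an integer $\lambda$, we thin a list of records as follows.

**Procedure Halve:**

1) Process the chains in turn. Each takes the $\lambda$ records with the longest prefixes among its members not yet taken, or all of them if there are fewer.
2) Keep the taken records. Keep one more if the number remaining is odd.
3) Pair the other records, which we call *free*. Independently in each pair, keep a uniformly random record and double its weight.

*Lemma 5:* Consider at most $N$ records whose weights lie in some interval $[w,2w)$, and let $V$ be the number of items. For $\eta_1,\pi\in(0,1/2)$, there is $\lambda=\eta_1^{-6}\operatorname{polylog}(NV/(\eta_1\pi))$ with the following property. With probability at least $1-\pi$, Halve changes the weighted sum of $\varphi(X;a)$ by a factor in $[1-\eta_1,1+\eta_1]$, simultaneously for all $a\ge0$.

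*Proof:* See the appendix. ∎

To *reduce* a list, apply Halve to its records with weights in $[2^k,2^{k+1})$, for $k=0,1,\dots,\lfloor\log W\rfloor$ in turn.

**Procedure Survey$(p)$:**

1) The utility broadcasts $p$.
2) EV $n$ rounds $r_n(p)$ to a common grid, with error at most $\tau$. It also forms a list of rank $0$ containing its own record, with weight $\alpha_n$.
3) Each node adds its children's profile sums to its own profile and collects their lists. While it holds two lists of equal rank, it concatenates them, reduces the result, and raises the rank by one. It sends the sum and the remaining lists to its parent.
4) The utility obtains $g$ by dividing the total profile by $-W$. It forms $\hat B$ from all the records it receives, as in Lemma 3.

*Theorem 1:* For integer data, on any tree, Algorithm P uses at most $8L4^L+2$ rounds. With probability at least $1-\epsilon$, its final price satisfies

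$$\|R(p)-R^*\|\le\epsilon W.$$

Each message has

- $\tilde O\big(T(T/\epsilon)^{28/L}\big)$ bits for single-window fleets;
- $\tilde O\big(KT^2(T/\epsilon)^{40/L}\big)$ bits for fleets with $K$ pieces.

*Proof:* A call to Refine at level $i$ makes $2^{i+1}-1$ surveys. This gives the bound on rounds.

*Success of the surveys.* A list of rank $k$ represents $2^k$ EVs, so ranks are at most $\log N$. Put $h=1+\log W$. A survey performs at most $Nh$ halvings, and errors compound over at most $h^2$ of them. Apply Lemma 5 with $\eta_1=\eta/(8h^2)$ and $\pi=\epsilon/((8L4^L+2)Nh)$. Each halving uses fresh randomness. Thus, with probability at least $1-\epsilon$, (6) holds in every survey, and all surveys succeed by Lemma 3.

*Accuracy.* The initial residual is at most $\tau+\gamma\sqrt T\le2\gamma\sqrt T$. The bounds $2\gamma\sqrt T/(4b)^k$, for $0\le k<L$, lie in the range that Lemma 2 allows for $i=2L+2$. So the final residual is at most $\gamma\sqrt T/b^L$. Property 2 gives

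$$\|R(p)-R^*\|\le2W\sqrt T/b^L\le\epsilon W.$$

*Message length.* Halve preserves the sum of $2^{\lfloor\log w\rfloor}$ over the records, and this sum is at most $W$. So no record leaves the weight classes being processed. A reduced list has at most $\lambda Q+1$ records in each class. A message therefore has at most $h^2(\lambda Q+1)=\tilde O(Q\eta^{-6})$ records, each of $\tilde O(K)$ bits. Now use Lemma 4 and $1/\eta=O((T/\epsilon)^{4/L})$.

Profile sums take $\tilde O(T)$ bits. The same holds for prices: if all surveys succeed, each level-0 call moves the price by at most $2\Lambda$, and no other step changes it. The utility aborts if a larger move occurs. ∎

*Corollary 1:* Fix $c\ge1$ and $\delta\in(0,1]$. Suppose that the data are integers and that $N$, $|D(t)|$ and $\overline r_n(t)$ are at most $T^c$. Then in $2^{O(c/\delta)}$ rounds, with probability at least $1-T^{-c}$, the utility computes $R^*$ exactly and announces a price with $\|R(p)-R^*\|\le T^{-c}$. Messages have $O(T^{1+\delta})$ bits for single-window fleets, and $O(KT^{2+\delta})$ bits for fleets with $K$ pieces.

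*Proof:* Take $\epsilon=1/(4WT^{c+2})$, so that $T/\epsilon\le T^{3c+5}$. Take $L=\lceil80(3c+5)/\delta\rceil$. The last survey determines $R^*$ within $(\epsilon+\tau)W<1/(2T^2)$. Distinct fractions with denominators at most $T$ differ by at least $1/T^2$. So Property 3 identifies $R^*$. ∎

*Remark 2:* With the same data, the choice $L=\lceil\sqrt{\log T}\rceil$ gives $T^{o(1)}$ rounds. For single-window fleets, each link then carries $T^{1+o(1)}$ bits over the entire negotiation. Up to the factor $T^{o(1)}$, this is the cost of one iteration of the protocol in [1].

## V. LOWER BOUNDS

We use two published results. The first concerns the index problem: recovering any requested bit of an $m$-bit string from one message, with probability $2/3$, requires $\Omega(m)$ bits, even with shared randomness [19]. The second states that a randomized streaming algorithm for directed reachability on $T$ vertices with $o(\sqrt{\log T})$ passes requires $T^{2-o(1)}$ bits of memory [20].

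*Theorem 2:* Consider protocols that output $R^*$ exactly, with probability at least $2/3$, whenever $N$ and the integer data are $O(T^3)$. Let $M$ be the maximum message length.

1) For single-window fleets, a protocol with $k$ rounds has $kM=\Omega(T)$.
2) For single-window fleets, a protocol with one round has $M=\Omega(T^3)$.
3) For fleets with two pieces, a protocol with $o(\sqrt{\log T})$ rounds has $M\ge T^{2-o(1)}$.

*Proof:* Throughout, the tree is a path with the utility at one end.

1) Give each slot one EV that can charge only there, with a uniformly random request in $\{0,1\}$. Then $R^*$ reveals $T$ independent bits, while the utility receives at most $kM$ bits.

2) Set $D=0$. For each triple $(a,d,k)$ with $1\le a<d\le T$ and $1\le k\le d-a$, create an EV with window $[a,d]$ and rate limit 1. Its request is $k$ or $0$, and encodes one bit. Put these $m=\Theta(T^3)$ EVs at the far end of the path. Writing $I_n$ for their windows, define

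$$f(S)=\sum_n\min\{R_n,|S\cap I_n|\}.$$

Between them and the utility, put one single-slot EV per slot, with rate limit $m+1$. Give it request $0$ if its slot lies in $S$, and $m+1$ otherwise. Every slot in $S$ then has a smaller load than every slot outside it, so $R^*(S)=f(S)$. The message leaving the first group does not depend on $S$. Hence it allows us to compute any requested value of $f$.

Choose $S$ strictly between $a$ and $d$, with $|S|=k-1$. Then

$$C(a,d,k):=f(S\cup\{a\})+f(S\cup\{d\})-f(S)-f(S\cup\{a,d\})$$

counts the EVs with request $k$ whose windows contain $[a,d]$. The bit of $(a,d,k)$ equals

$$C(a,d,k)-C(a-1,d,k)-C(a,d+1,k)+C(a-1,d+1,k),$$

where terms outside the horizon are zero. So each bit is determined by at most 16 values of $f$. A constant number of independent copies of the message, with majority voting, solves the index problem.

3) Take a digraph on $\mathcal T$ with $N$ arcs, and distinct vertices $s,s'$. Turn each arc into an EV with request 1 and rate limit 1 at its two endpoints. Let

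$$D(t)=N+1-\operatorname{outdeg}(t)+\mathbf 1[t=s]-\mathbf 1[t=s'].$$

Regard the energy that an EV places at the head of its arc as flow on that arc. The total load is constant exactly when this is a unit flow from $s$ to $s'$. So $D+R^*$ is constant exactly when $s'$ is reachable from $s$.

One pass over the arcs computes $D$, and each further pass simulates a round. For $k$ rounds, the simulation stores $O(kM+T\log T)$ bits. The claim follows from [20]. ∎

## VI. EXTENSIONS

### A. Submodular Constraints

Let each $\mathcal F_n$ now be a base polytope,

$$\mathcal F_n=\{r:\ r(S)\le f_n(S)\text{ for all }S,\quad r(\mathcal T)=f_n(\mathcal T)\},$$

where $f_n$ is integer-valued and submodular with $f_n(\emptyset)=0$. Let $\alpha_n\ge1$ be an integer bound on $|r(t)|$ over $\mathcal F_n$. This class includes lossless discharging and bounds on the state of charge, which are bounds on sums over a laminar family of sets [21].

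Sections III and IV-A remain valid. In the proof of Property 3, EV $n$ places $f_n(S)$ in each sublevel set $S$.

*Theorem 3:* For such fleets, the round and accuracy guarantees of Theorem 1 hold with messages containing $\tilde O(T^3(T/\epsilon)^{8/L})$ records and $\tilde O(T)$ further bits.

*Proof:* Only the survey changes. By duality,

$$\psi_n(p)=\min_q\Big\{\max_{r\in\mathcal F_n}\langle-q,r\rangle+\frac{\alpha_n}2\|p-q\|^2\Big\}.$$

The inner maximum is the Lovász extension of $f_n$ at $-q$, which is submodular on $\mathbb R^T$ [21]. The expression in braces is thus submodular in $(p,q)$, and partial minimization preserves submodularity [22]. So $B_n$ is submodular. It is also unchanged when a constant is added to all coordinates of $x$.

A record now represents a function $E_i$, initially $B_i/W$. Define

$$c_i^{st}(\xi)=\inf\{E_i(x):\ x(s)-x(t)=\xi\}\qquad(s\ne t).$$

This function is convex, zero at $0$, and nondecreasing for $\xi\ge0$. Given $x$, choose near-minimizers $x^{st}$ that agree with $x$ at $s$ and $t$. Then $x=\max_s\min_{t\ne s}x^{st}$ coordinatewise. A nonnegative submodular function is subadditive under both operations, so

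$$E_i(x)\le2\sum_{(s,t):\,x(s)>x(t)}c_i^{st}(x(s)-x(t)). \tag{8}$$

Put $\tau'=\tau/(24N^2T^2)$. Replace step 1 of Halve by the following rule. For each pair $(s,t)$ and each power of two $\theta\in[\tau',N^2\Lambda^2]$, take the $\lambda$ untaken records whose $c_i^{st}$ reaches $\theta$ at the smallest $\xi\ge0$, with records that never reach it ranked last.

Reduce a list by halving it twice. Lists then retain $\tilde O(\lambda T^2)$ records, and each original function is multiplied by at most $4^{\log N}=N^2$. Hence, on the ball $\|x\|\le\Lambda$, the sum $E$ of any list is at most $N^2\Lambda^2$ and is $N^2\Lambda$-Lipschitz. We may assume $\lambda<N$, since otherwise no record is free.

Let $i$ be free, and let $x$ lie in the ball. If a term of (8) is at least $2\tau'$, it lies in $[\theta,2\theta)$ for some level $\theta$. Each of the $\lambda$ records taken for $(s,t,\theta)$ then has value at least $\theta$ at $x$. Different pairs take different records. Therefore

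$$E_i(x)\le2T^2\tau'+\frac{4E(x)}{\lambda}\le\frac4\lambda\big(E(x)+NT^2\tau'\big).$$

By Hoeffding's inequality, a halving changes $E(x)$ by more than $\eta_1(E(x)+NT^2\tau')$ with probability at most $2e^{-\eta_1^2\lambda/8}$.

The ball has a net of mesh $\tau'/(N^2\Lambda)$ with $e^{\tilde O(T)}$ points. Take $\eta_1=\eta/(16(1+\log N))$ and a suitable $\lambda=\tilde O(T/\eta^2)$. With probability at least $1-\epsilon$, every halving then has error at most $\eta_1E+3NT^2\tau'$ on the whole ball.

A survey has at most $2N$ halvings, nested to depth at most $2\log N$. So the sum $\hat B$ received by the utility satisfies $|\hat B-B|\le(\eta B+\tau)/2$ on the ball. By convexity, this implies (3). ∎

### B. Streaming Submodular Minimization

By Fujishige's minimum-norm theorem [21], the set $\{t:D(t)+R^*(t)<0\}$ minimizes $D(S)+\sum_nf_n(S)$. Apply Theorem 3 on a path with $\epsilon=1/(8WT^2)$, and round as in Corollary 1. This gives the following result.

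*Corollary 2:* Fix $\delta\in(0,1]$. A sum of integer-valued submodular functions on $T$ elements, with $W$ as in Section VI-A, can be minimized exactly with probability at least $2/3$ in $2^{O(1/\delta)}$ passes over the summands. The algorithm retains $\tilde O(T^3(TW)^\delta)$ summands at a time.

## VII. CONCLUSIONS

For polynomially bounded integer data, the optimal valley-filling load can be found in constantly many rounds. The best exponent of the message length, as an infimum over constant-round protocols, is 1 for single-window fleets and 2 for any fixed larger number of pieces.

These results are asymptotic, and their constants are too large for a horizon of a few dozen slots. The protocol assumes synchronous rounds, truthful EVs, and relays that can merge records. It determines the optimal load exactly, while the EVs' profiles realize that load to a prescribed accuracy. It remains open whether the number of rounds can be polynomial in $1/\delta$, and whether relays that only add vectors suffice.

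## APPENDIX

*Proof of Lemma 5:* Scale the record weights $w_i$ into $[1,2)$. Set

$$s=\lceil\log(4N/\eta_1)\rceil,\qquad \eta_0=\frac{\eta_1}{10s},\qquad m=\lceil6\eta_0^{-2}\ln(16N)\rceil,$$

$$\lambda=\big\lceil192\,m^2\eta_0^{-2}\ln\big(2s(2mV+1)/\pi\big)\big\rceil .$$

For a vector $v$ indexed by the free records, let

$$Z(v)=\sum_{\text{pairs }(i,i')}\pm(w_iv_i-w_{i'}v_{i'}),$$

with the independent signs chosen by Halve. Given $a\ge0$, put $\varphi_i=\varphi(X_i;a)$. If all $\varphi_i$ vanish, there is nothing to prove. Otherwise scale $a$ so that $\sum_i\varphi_i=1$, where the sum includes the records that are not free. It suffices to show that $|Z(\varphi)|\le\eta_1$ for all such $a$.

For $\theta\in\{2^{-1},\dots,2^{-s}\}$, let $P_\theta(v)=[v-\theta]_0^\theta$, applied coordinatewise. Then

$$\varphi_i=\min\{\varphi_i,2^{-s}\}+\sum_\theta P_\theta(\varphi_i).$$

The first term contributes at most $2N2^{-s}\le\eta_1/2$ to $|Z(\varphi)|$. We now fix $\theta$ and approximate $P_\theta(\varphi)$ by a vector from a small family that does not depend on the signs.

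*Step 1: integer weights.* Draw independent Poisson variables $k(j)$ with means $ma(j)/\theta$, and put $\hat\varphi_i=(\theta/m)\varphi(X_i;k)$. A Poisson variable $Y$ with any mean $\mu$ satisfies

$$\Pr\big(|\min\{Y,2m\}-\min\{\mu,2m\}|>\eta_0m\big)\le2e^{-\eta_0^2m/6}.$$

This follows from Bernstein's inequality when $\mu\le2m$, and from stochastic domination otherwise. Apply it to all the sums $k(X_i^+)$ and $k(X_i^-)$. With probability at least $3/4$,

$$|\min\{\hat\varphi_i,2\theta\}-\min\{\varphi_i,2\theta\}|\le\eta_0\theta\quad\text{for all }i. \tag{9}$$

Also $\Pr(\hat\varphi_i>0)\le m\varphi_i/\theta$. By Markov's inequality, with probability at least $1/2$,

$$|\{i:\hat\varphi_i>0\}|\le2m/\theta. \tag{10}$$

Fix $k$ satisfying both (9) and (10). By (9), both $P_\theta(\varphi_i)$ and $P_\theta(\hat\varphi_i)$ vanish unless $\varphi_i\ge\theta/2$. This happens for at most $2/\theta$ records. So, for every choice of signs,

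$$|Z(P_\theta(\varphi))-Z(P_\theta(\hat\varphi))|\le4\eta_0. \tag{11}$$

*Step 2: few items matter.* Call an item $j$ *active* if $k(j)>0$. Call a chain *live* if its anchor is active and some free member contains an active partner.

A live chain took $\lambda$ records whose prefixes are at least as long as that of the free member. All of them have $\hat\varphi_i>0$. Different chains took different records. By (10), at most $2m/(\theta\lambda)$ chains are live.

Retain the anchor and the first $2m$ active partners of every live chain. Let $k'=\min\{k,2m\}$ on the retained items, and $k'=0$ elsewhere. We claim that for each free record $i$,

$$\min\{\varphi(X_i;k'),2m\}=\min\{\varphi(X_i;k),2m\}. \tag{12}$$

This is clear if $\varphi(X_i;k)=0$. Otherwise $X_i$ contains active items of both signs. Suppose that an active item $j\in X_i$ was not retained, and choose an active $j'\in X_i$ of the opposite sign. The chain covering this pair for $X_i$ is live. Its anchor was retained, so $j$ is a partner, and it comes after the first $2m$ active partners. By the prefix property, $X_i$ contains those $2m$ retained items, and they have the sign of $j$.

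Thus, for each sign, either all active items of $X_i$ are retained or at least $2m$ of them are. This proves (12).

*Step 3: a union bound.* By (12), the vector $P_\theta(\hat\varphi)$ on the free records is determined by $k'$. The function $k'$ has at most $6m^2/(\theta\lambda)$ nonzero values, each in $\{1,\dots,2m\}$. As $a$ varies, the number of vectors that occur is therefore at most

$$(2mV+1)^{6m^2/(\theta\lambda)}\le e^{\eta_0^2/(32\theta)}.$$

Each such vector $v$ has at most $2/\theta$ nonzero entries, all in $[0,\theta]$. The squares of the terms of $Z(v)$ thus sum to at most $8\theta$. Hoeffding's inequality gives

$$\Pr(|Z(v)|>\eta_0)\le2e^{-\eta_0^2/(16\theta)}.$$

If $1/\theta<\lambda/(2m)$, no chain is live, and only $v=0$ occurs. Otherwise the probability that some $v$ has $|Z(v)|>\eta_0$ is at most

$$2e^{-\eta_0^2/(32\theta)}\le2e^{-\eta_0^2\lambda/(64m)}\le\pi/s.$$

Take a union bound over the $s$ values of $\theta$, and use (11). With probability at least $1-\pi$, every normalized $a$ satisfies $|Z(\varphi)|\le\eta_1/2+5s\eta_0=\eta_1$. ∎
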